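# OWN-TRAJECTORY REGRET FRONTIERS FOR ONLINE ROUTING WITH REVERSIBLE INVENTORIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that moves inventory changes what it can do next, so its natural rival is a hindsight policy running on its own inventory. We determine the cost of this comparison when capacities are hard and routes are reversible, as in payment-channel and credit networks. Against rivals that restore their inventory every $W\ge2$ rounds, the minimax long-run regret per round is $\Theta(\min\{1,W/\alpha\})$. Here $\alpha$ is the largest scale at which the zonotope of the routes fits in the storage region while covering the initial inventory. The constants are universal over all finite catalogs, convex storage regions, and dimensions. In a network, $\alpha$ is the sparsest cut. Against unrestricted rivals, the optimal competitive ratio for throughput on $n$-node networks is $2^{2^{\,n\pm O(\log n)}}$. It is bounded independently of the capacities and the horizon, yet doubly exponential even on trees with equal, arbitrarily small requests. For $m$ consumable edge inventories with cap $B\ge W$ and adversarial replenishment, the same method gives worst-case regret $\Theta(\min\{1,W\log m/B\})$ per round.

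## 1 Introduction

Serving a request changes the capacity left for later requests. In a trusted-relay key network, a route consumes keys that are later replenished. In a payment-channel network, a route consumes capacity in one direction and creates it in the other. An operator provisioning either system faces the same question: *how much does an online router lose to a hindsight policy with the same storage?*

Anonymous (2026) separates two versions of this comparison. At audit level L1, alternatives are scored on the states the learner visited. At level L2, they are scored on the states they would have produced. That paper finds minimax cost $\Theta(\sqrt{WT})$ at L1, with soft constraints and comparators that repay resource use within $W$ rounds. At L2 it gives a linear lower bound and a decomposition with an unevaluated state-alignment term. We determine L2 costs under hard constraints.

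The question divides by comparator strength. A repaying comparator is never more than $W$ moves from its initial inventory, so capacity of order $W/\varepsilon$ per edge might seem enough for regret $\varepsilon$. It is not enough in general. Every cut needs that much capacity *for each demand pair it separates*, although requests arrive one at a time. This condition is also sufficient.

An unrestricted comparator can use the whole storage region. For permanently consumed capacity and small requests, the optimal competitive ratio is $\Theta(\log n)$ (Awerbuch et al., 1993). Reversibility changes this sharply. A narrow edge forces opposing requests to be served together, creating composite routes on the remaining edges. Each further narrow edge can square the number of directions for which the router must keep room.

**Contributions.** **(i)** We characterize own-trajectory regret against repaying comparators for every reversible system, up to universal constants (Theorem 1). **(ii)** We prove doubly exponential upper and lower bounds on the competitive ratio of reversible routing, with the same leading term in the top exponent (Theorem 2). **(iii)** We give a controller that uses L1 values to certify L2 regret (Theorem 3). It also attains the optimal worst-case rate for the inventory dynamics of Anonymous (2026) (Theorem 4).

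## 2 Related Work

Three strands are closest: (1) window benchmarks and policy regret, (2) routing with reversible capacity, and (3) balancing games and convex barriers.

**(1) Window benchmarks and policy regret.** Window-restricted comparators appear in Neely (2010), Liang & Modiano (2018), Liakopoulos et al. (2019), and Braverman et al. (2025). The tracking rule of Liang and Modiano keeps one queue per event type. After rounding rewards, that idea gives an upper bound of our order for unit accept/reject requests and known windows. Our controller handles arbitrary menus, amounts, and unknown windows, and our lower bound matches it in every reversible system. The lower bounds extend the scalar random-walk constructions of Braverman et al. (2025) and Anonymous (2026) to vector prices. Policy regret (Arora et al., 2012) and online storage control (Asgari & Neely, 2026) compare own trajectories against fixed policy classes. Chiefari et al. (2026) obtain a competitive fraction from a per-round budget or replenishment margin. Our systems have no such margin.

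**(2) Routing with reversible capacity.** Dandekar et al. (2011) and Goel & Ramseyer (2020) describe the state space and liquidity of credit networks. Kanoria & Qian (2024) use inventory-dependent prices in closed networks with stochastic demand. For adversarial requests, Avarikioti et al. (2019) give single-channel impossibility results. The closest positive result is due to Bienkowski et al. (2026), who obtain the tight ratio $\Theta(\log B)$ for the number of variable-size transactions accepted by one channel of capacity $B$. Theorem 2 treats whole networks. Its lower bound uses equal sizes, so it applies to their objective too.

**(3) Balancing games and convex barriers.** Bárány (1979) showed that a bounded convex set in which a player can balance a finite family of nonparallel vectors forever contains a translate of their zonotope. Bárány & Lim (2025) treat unbounded sets. Our Lemma 2 is a counterpart for randomized controllers that may reject requests and incur regret. Its concave value function follows the splitting method of Aumann & Maschler (1995). Our stability condition is modeled on self-concordance (Nesterov & Nemirovskii, 1994), and our composite routes follow Fourier–Motzkin elimination.

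## 3 Reversible Inventories and the Own-Trajectory Frontier

### 3.1 Endogenous Feasibility and the Available Information

Round $t$ offers a finite menu, fixed before play. Action $x$ has reward $r_t(x)\in[0,1]$ and displacement $g_t(x)\in\mathbb R^d$. Every menu contains a fallback with zero reward and displacement. Inventory is measured from its initial value and must satisfy

$$q_1=0,\qquad q_{t+1}=q_t+g_t(x_t)\in\mathcal B .$$

The storage region $\mathcal B$ is compact and convex, with $0$ in its interior.

A *catalog* consists of nonzero, pairwise nonparallel vectors $b_1,\dots,b_N$ spanning $\mathbb R^d$. The system is *reversible* if the displacements that may appear in menus are exactly $\theta b_i$ with $\theta\in[-1,1]$. The environment need not offer the reverse of an executed action.

Controllers are not told the horizon. Our regret upper bounds use deterministic controllers that see only currently feasible actions, which is exact decision-time L1 information. Our lower bounds allow randomization and access to entire menus.

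A *reversible network* is a connected simple graph with capacities $c_e>0$. Each edge carries a signed cumulative flow, initially zero and confined to $[-c_e,c_e]$. Serving amount $\theta$ from $s$ to $s'$ adds an $s$–$s'$ flow of value $\theta$. By the flow feasibility theorem (Gale, 1957), a net-outflow vector $q$ with zero sum is attainable exactly when

$$\Big|\sum_{v\in S}q_v\Big|\le c(\partial S)\quad\text{for every node set }S. \tag{1}$$

Thus (1) is the storage region, and a demand pair $\{s,s'\}$ contributes the catalog vector $e_s-e_{s'}$. We work in the span of the catalog.

### 3.2 Repaying Comparators and the Zonotope Law

**Definition 1 (Own-trajectory regret rate).** *A comparator $y_{1:T}$ is chosen in hindsight and is feasible on its own inventory trajectory. It is $W$-repaying if the rounds can be partitioned into intervals $I$ of length at most $W$ with $\sum_{t\in I}g_t(y_t)=0$. Put*

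$$\mathrm{PolReg}_T(y)=\sum_{t=1}^T\big(r_t(y_t)-r_t(x_t)\big).$$

*The rate $\rho_W$ is the infimum of $\varepsilon>0$ for which some controller and constant $C$ satisfy $\mathbb E\,\mathrm{PolReg}_T(y)\le\varepsilon T+C$ for all $T$, all menu sequences, and all $W$-repaying $y$.*

The comparator may use actions that are infeasible for the learner. In a reversible system $\rho_1=0$, since only zero displacements are then useful to it.

**Definition 2 (Storage radius).** *Let $Z=\sum_{i=1}^N[-b_i,b_i]$ be the zonotope of the catalog, and set*

$$\alpha=\max\{\beta:\ 0\in c+\beta Z\subseteq\mathcal B\ \text{ for some }c\in\mathbb R^d\}.$$

**Theorem 1 (Zonotope law).** *For every reversible system and every $W\ge2$,*

$$\frac1{192}\min\Big\{1,\frac W\alpha\Big\}\ \le\ \rho_W\ \le\ \min\Big\{1,\frac{11W}{\alpha}\Big\}.$$

*The lower bound needs only accept/reject menus. If $\mathcal B=-\mathcal B$, one controller achieves $\mathrm{PolReg}_T(y)\le11WT/\alpha$ simultaneously for all $T$, all $W$, and all $W$-repaying $y$.*

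For small $\varepsilon$, regret $\varepsilon$ therefore requires room for a copy of $\Theta(W/\varepsilon)Z$, and that room suffices. No further factor of dimension or conditioning appears. The proof is in Appendix C.

**Corollary 1 (Sparsest-cut law).** *In a reversible network with demand pairs $D$ and amounts at most one, $\rho_W=\Theta(\min\{1,W/\alpha\})$ for $W\ge2$, where*

$$\alpha=\min_S\frac{c(\partial S)}{\#\{\text{pairs of }D\text{ separated by }S\}}.$$

### 3.3 From Repayment Windows to Unrestricted Hindsight

Now remove the repayment requirement and consider throughput. A request names any two nodes and an amount. It may be served in part, and the reward is the amount served. Let $\mathrm{OPT}$ be the best hindsight value with the same capacities and initial state.

A controller is *$\kappa$-competitive* if $\mathrm{OPT}\le\kappa\,\mathbb E\,\mathrm{ALG}+C$ on all sequences, where $C$ may depend on the network. Let $\kappa_n$ be the supremum, over $n$-node reversible networks, of the infimum of achievable ratios.

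**Theorem 2 (Competitive ratio of reversible routing).** *For every $n\ge10$,*

$$\tfrac14\cdot2^{\,2^n/(128n)}\ \le\ \kappa_n\ \le\ n^{\,6\cdot2^n}.$$

*Hence $\log_2\log_2\kappa_n=n\pm O(\log n)$. The lower bound holds on a tree, for randomized controllers, with equal and arbitrarily small requests that the comparator serves whole. The upper bound is deterministic. It also holds for indivisible requests of size at most $\min_e c_e/(2n^2)$.*

Both proofs eliminate the narrowest edge. Appendix D shows that an adversary can impose the resulting composite routes. Appendix E shows that a controller can assemble them online with a bounded loss.

## 4 Barrier-Routing: From the Geometry to a Certificate

### 4.1 An L1 Controller and Its Price Stability

We interpret $\nabla\Phi(q)$ as the price of inventory. Prices must diverge near the boundary to enforce feasibility, while the prices of affordable actions must move slowly.

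**Definition 3 (Stable barrier).** *Let $\mathcal G$ be a set of displacements. Suppose $\Phi:\mathbb R^d\to[0,\infty]$ is $C^1$ on an open convex set $\Omega$, tends to infinity at its boundary, and is infinite outside it. We call $\Phi$ $\beta$-stable if, for all $q\in\Omega$ and $g,h\in\mathcal G$, the functions $z_g(\tau)=g^\top\nabla\Phi(q+\tau h)$ are piecewise $C^1$ and satisfy*

$$|z_g'(\tau)|\le\frac{(1+|z_g(\tau)|)(1+|z_h(\tau)|)}{\beta}. \tag{2}$$

**Algorithm 1** Barrier-Routing

1. Observe the inventory $q_t$ and the feasible actions.
2. Execute an action maximizing the score $r_t(x)-\Phi(q_t+g_t(x))+\Phi(q_t)$.
3. Update the inventory and repeat.

When $\Omega\subseteq\mathcal B$, infeasible actions have score $-\infty$. The controller therefore maximizes over the full menu without knowing their rewards.

### 4.2 One Certificate, Then Storage-Specific Barriers

**Theorem 3 (Own-trajectory certificate).** *Let $\Phi$ be $\beta$-stable and $q_1\in\Omega$. Suppose all displacements lie in $\mathcal G$, and some action in each round does not increase $\Phi$. Let $y$ be any action sequence, with a partition into intervals $I_j$ such that*

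$$\nabla\Phi(q)^\top\sum_{t\in I_j}g_t(y_t)\le0\qquad\text{for all }q\in\Omega\text{ and all }j.$$

*Then Algorithm 1 satisfies*

$$\mathrm{PolReg}_T(y)+\Phi(q_{T+1})\le\Phi(q_1)+\frac{11}{\beta}\sum_j|I_j|^2. \tag{3}$$

*This remains true if the state is reset between rounds without changing $\Phi$ or $\nabla\Phi$.*

The certificate has no state-alignment term (Appendix B). For reversible systems we use the convex conjugate

$$\Phi=\Psi^*,\qquad \Psi(\lambda)=\lambda^\top c+\beta\sum_{i=1}^N\Big(|\lambda^\top b_i|-\ln(1+|\lambda^\top b_i|)\Big). \tag{4}$$

**Proposition 1 (Zonotope barrier).** *The function $\Phi$ in (4) is $\beta$-stable for the reversible displacements, with $\Omega=\operatorname{int}(c+\beta Z)$.*

Evaluating it is a smooth concave maximization in $d$ variables with $N$ terms.

### 4.3 The Attainable Frontier for Consumable Inventories

Consider the dynamics of Anonymous (2026) on $m\ge2$ edges:

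$$q_1=B\mathbf 1,\qquad q_{t+1}=\min\{B\mathbf 1,\ q_t-\operatorname{diag}(\nu_t)x_t+a_t\}.$$

Here $x_t$ is a route incidence vector or zero, and feasibility requires $\operatorname{diag}(\nu_t)x_t\preceq q_t$. The offered routes, their rewards, and $\nu_t,a_t\in[0,1]^m$ are fixed before play. An own-trajectory comparator is now $W$-repaying if each interval of its partition satisfies $\sum_{t\in I}(\operatorname{diag}(\nu_t)y_t-a_t)\preceq0$.

**Theorem 4 (Consumable frontier).** *On every graph, one controller achieves*

$$\mathrm{PolReg}_T(y)\le\frac{44(1+\ln m)\,WT}{B}$$

*for all $T$, all $W$, and all $W$-repaying $y$. If $2\le W\le B$ and $m$ is a power of two, then on a path with $m$ edges,*

$$\rho_W\ge\frac1{768}\min\Big\{1,\frac{W\log_2m}{B}\Big\}.$$

The proof is in Appendix F.

## 5 Worked Instances

Table 1 evaluates Theorem 1. A repaying comparator needs capacity at most $W$ per edge or coordinate in every row. The differences are entirely a cost of acting online.

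**Table 1: Capacity necessary and sufficient for small long-run regret $\varepsilon$.** All network edges have capacity $B$.

| System | Radius $\alpha$ | Required $B$ |
|---|---|---|
| Complete graph, all pairs | $B$ | $\Theta(W/\varepsilon)$ |
| Star with $n$ leaves, all leaf pairs | $B/(n-1)$ | $\Theta(nW/\varepsilon)$ |
| Path with $n$ nodes, all pairs | $B/\lfloor n^2/4\rfloor$ | $\Theta(n^2W/\varepsilon)$ |
| Square $[-B,B]^2$, any $N\ge2$ nonparallel unit directions | $\Theta(B/N)$ | $\Theta(NW/\varepsilon)$ |

By the last row, no finite storage gives small regret for all reversible catalogs of unit vectors, even with two resources and $W=2$.

## 6 Discussion and Conclusion

Values at visited states can bound own-trajectory regret, and storage determines the best bound. With repayment, the relevant quantity is one geometric containment. Without repayment, a capacity-independent ratio survives, but its size is doubly exponential.

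The lower bounds concern long horizons, and the hard trees in Theorem 2 have widely separated capacities. All results assume exact current values. Theorem 4 is tight over graphs, and an instance-by-instance formula for irreversible catalogs remains open.

## References

Anonymous. Auditable regret frontiers for online routing with endogenous feasible sets. Submitted to ICLR 2027, 2026.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

K. Asgari and M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

G. Avarikioti, K. Besic, Y. Wang, and R. Wattenhofer. Online payment network design. arXiv:1908.00432, 2019.

B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

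I. Bárány. On a class of balancing games. *J. Combin. Theory A*, 26:115–126, 1979.

I. Bárány and J. Lim. Balancing games on unbounded sets. arXiv:2512.03273, 2025.

M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, and S. Schmid. Competitive transaction admission in PCNs: Online knapsack with positive and negative items. arXiv:2604.08205, 2026.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

E. F. Chiefari, F. E. Stradi, and A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.

P. Dandekar, A. Goel, R. Govindan, and I. Post. Liquidity in credit networks: A little trust goes a long way. In *EC*, 2011.

D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7:1073–1082, 1957.

A. Goel and G. Ramseyer. Continuous credit networks and layer 2 blockchains: Monotonicity and sampling. In *EC*, 2020.

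Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science*, 2024.

N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In *ICML*, 2019.

Q. Liang and E. Modiano. Network utility maximization in adversarial environments. In *INFOCOM*, 2018.

M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. In *CDC*, 2010.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

# Appendix

## A Proof Map and Technical Lemmas

Theorem 3 supplies the upper bounds in Theorems 1 and 4. All lower bounds use the price processes defined here, and Lemma 2 converts a performance guarantee into a zonotope containment. Appendix E is independent of the other proofs. Write $h_P(\lambda)=\max_{q\in P}\lambda^\top q$ for the support function of $P$.

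A *price process* starts from a fixed $\lambda\in\mathbb R^d$. Depending only on its own past tosses, it repeatedly stops or makes one of two moves.

- **Split.** Replace $\lambda$ by a two-valued random vector with mean $\lambda$. No round is played.
- **Probe $(b,v,k,r^-)$.** Put $z=\lambda^\top b$ and $\delta=v^\top b$, and require $\delta>0$ and $r^-+z-\delta\ge0$. Offer displacement $b$ with reward $z$ for $k$ rounds, then toss a fair coin. On heads, move the price to $\lambda+v$ and offer only fallback for $k$ rounds. On tails, move it to $\lambda-v$ and offer $-b$ with reward $r^-$ for $k$ rounds.

This defines a distribution over oblivious instances. The *canonical comparator* accepts every offer in probes with outcome tails, and nothing else. Let $\Gamma$ be the sum of $k\delta/2$ over all probes and $\lambda_{\rm end}$ the final price. The *surplus* of an offer is its reward minus the current price of its displacement. Let $\Sigma$ be the total surplus. A process is *finite* if its number of moves is bounded.

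**Lemma 1 (Martingale accounting).** *Consider a finite process, or one of finite expected length with bounded prices, rewards, and displacements. Let $V^*$ be the canonical reward. Let a controller, which may accept fractions of offers, earn $V$ with total displacement $\Delta$. Then*

$$\mathbb EV^*=\mathbb E\Sigma+\mathbb E\Gamma,\qquad \mathbb EV\le\mathbb E\Sigma+\mathbb E[\lambda_{\rm end}^\top\Delta].$$

*Proof.* First-half offers have zero surplus, and second-half offers have surplus $r^-+z-\delta\ge0$. On tails, the comparator earns $k(z+r^-)$, exceeding the probe's surplus by $k\delta$. On heads, both quantities vanish. This gives the equality.

The controller's reward in round $t$ is at most that round's surplus plus $\lambda_t^\top g_t(x_t)$. Condition on its random seed and the tosses preceding round $t$. Then $g_t(x_t)$ is fixed and $\lambda_{\rm end}$ has mean $\lambda_t$. Summing gives the inequality. □

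**Lemma 2 (Zonotope extraction).** *Let $P$ be nonempty, compact, and convex, let $b_1,\dots,b_N$ be a catalog, and let $\beta>0$. For each $i$, fix $\delta_i>0$ and a nonempty finite set $S_i\subset\mathbb R$ whose elements are congruent modulo $\delta_i$. Allow all splits, and allow a probe along $b_i$ whenever $\lambda^\top b_i\in S_i$ and $v^\top b_i=\delta_i$. Give that probe credit $\beta\delta_i/|S_i|$. Suppose that, for some $C$, every finite process from every starting price satisfies*

$$\mathbb E[\text{total credit}-h_P(\lambda_{\rm end})]\le C. \tag{5}$$

*Then $0\in c+\beta Z\subseteq P$ for some $c$.*

*Proof.* Let $-U(\lambda)$ be the supremum of the left side of (5) over processes starting at $\lambda$. Immediate stopping and (5) give $-C\le U\le h_P$. Starting with a split shows that $U$ is convex. Starting with an allowed probe gives

$$U(\lambda+v)+U(\lambda-v)-2U(\lambda)\ge2\beta\delta_i/|S_i|. \tag{6}$$

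The recession function $U_\infty(x)=\lim_{j\to\infty}U(\lambda_0+jx)/j$ is independent of $\lambda_0$, convex, and positively homogeneous (Rockafellar, 1970, Theorem 8.5). Here $0\le U_\infty\le h_P$.

Fix $x\perp b_i$, a vector $v$ with $v^\top b_i=\delta_i$, and $\lambda_0$ with $\lambda_0^\top b_i\in S_i$. For $f(l)=U(\lambda_0+jx+lv)$,

$$f(j)+f(-j)-2f(0)=\sum_{|l|<j}(j-|l|)\big(f(l+1)+f(l-1)-2f(l)\big).$$

Every term is nonnegative, and (6) applies at $|S_i|$ indices independent of $j$. Divide by $j$ and let $j\to\infty$ to obtain

$$U_\infty(x+v)+U_\infty(x-v)-2U_\infty(x)\ge2\beta|v^\top b_i|. \tag{7}$$

Homogeneity and symmetry in $v$ extend (7) to all $x\perp b_i$ and all $v$ with $v^\top b_i\ne0$. Convexity covers $v^\top b_i=0$.

Put $F(x)=U_\infty(x)-\beta\sum_i|x^\top b_i|$. Consider a line that lies in no hyperplane $b_i^\perp$ and meets no two of them at the same point. Between crossings, $F$ is convex minus linear. At a crossing, (7) shows that its right derivative is at least its left derivative. Thus $F$ is convex on the line. Such lines are dense because the $b_i$ are nonparallel, so $F$ is convex by continuity.

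Being finite and positively homogeneous, $F$ is the support function of a nonempty compact convex set $P'$. Hence $U_\infty=h_{P'+\beta Z}$, and $0\le U_\infty\le h_P$ gives $0\in P'+\beta Z\subseteq P$. Choose $c\in P'$ with $0\in c+\beta Z$. □

## B Proof of the Own-Trajectory Certificate

Write $\ell(z)=\operatorname{sign}(z)\ln(1+|z|)$.

**Lemma 3 (One-step price movement).** *Let $\beta\ge2$, $g,h\in\mathcal G$, and $0<\tau_0\le1$. Suppose $q,q+\tau_0h\in\Omega$, and put $w=\Phi(q+\tau_0h)-\Phi(q)$. Along this segment, $\ell(g^\top\nabla\Phi)$ has total variation at most $(1+\max\{1,|w|\})/\beta$.*

*Proof.* By (2), the variation is at most $\beta^{-1}\int_0^{\tau_0}(1+|z_h|)$. If $z_h$ has no zero, then $\int_0^{\tau_0}|z_h|=|w|$. Otherwise, (2) makes $z_h/(1+|z_h|)$ a $1/\beta$-Lipschitz function with a zero. Its absolute value is at most $1/2$, so $|z_h|\le1$ throughout. □

**Proof of Theorem 3.** Let $s_t\ge0$ be the maximum score in round $t$. Telescoping gives

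$$\sum_tr_t(x_t)=\sum_ts_t+\Phi(q_{T+1})-\Phi(q_1).$$

It suffices to prove, for each interval $I$ of the partition, with length $L$, that

$$\sum_{t\in I}(r_t(y_t)-s_t)\le11L^2/\beta. \tag{8}$$

This is immediate if $11L\ge\beta$ or $\sum_Is_t\ge L$. Assume neither holds. Then $\beta>11$, $\sum_I(2+s_t)\le3L$, and $\sigma:=3L/\beta<3/11$.

Let $\lambda$ be the price at the start of $I$. Fix $t\in I$, write $g=g_t(y_t)$, and set

$$w_t=\min\{1,\ \Phi(q_t+g)-\Phi(q_t)\}.$$

Score maximality, $s_t\ge0$, and $r_t(y_t)\in[0,1]$ imply

$$-s_t\le r_t(y_t)-s_t\le w_t\le1. \tag{9}$$

There is $\tau_0\in(0,1]$ with $\Phi(q_t+\tau_0g)-\Phi(q_t)=w_t$. If $w_t<1$, take $\tau_0=1$. Otherwise use continuity and divergence at the boundary. The mean value theorem gives a point $q^*$ on this segment with $g^\top\nabla\Phi(q^*)=w_t/\tau_0\ge w_t$.

Follow the learner's path from the start of $I$ to $q_t$, then continue to $q^*$. The executed step in round $t'$ changes $\Phi$ by a number in $[-s_{t'},1]$, and resets do not change prices. Lemma 3 and (9) bound the total change in $\ell(g^\top\nabla\Phi)$ by $\sum_{t'\in I,\,t'\le t}(2+s_{t'})/\beta\le\sigma$. Therefore

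$$\ell(\lambda^\top g)\ge\ell(w_t)-\sigma.$$

Since $(\ell^{-1})'(u)=e^{|u|}$, it follows that

$$w_t\le\lambda^\top g_t(y_t)+(e^\sigma-1)(1+|w_t|).$$

Sum over $I$. The price terms have nonpositive sum by hypothesis, and $\sum_I(1+|w_t|)\le3L$. Also $e^\sigma-1\le\frac{11}9\sigma$ for $0\le\sigma\le3/11$. Thus $\sum_Iw_t\le11L^2/\beta$, and (9) proves (8). □

## C Proof of the Zonotope Law

**Proof of Proposition 1.** With $z_i=\lambda^\top b_i$,

$$\nabla\Psi=c+\beta\sum_i\frac{z_i}{1+|z_i|}b_i,\qquad H:=\nabla^2\Psi=\beta\sum_i\frac{b_ib_i^\top}{(1+|z_i|)^2}\succ0.$$

For $q\in\Omega$, the function $\lambda^\top q-\Psi(\lambda)$ tends to $-\infty$ as $\|\lambda\|\to\infty$. It has a unique maximizer $\lambda$. By the inverse function theorem, $\Phi$ is $C^2$ on $\Omega$, with $\nabla\Phi=\lambda$ and $\nabla^2\Phi=H^{-1}$.

For $q\notin\Omega$, choose $\lambda\ne0$ with $\lambda^\top(q-c)\ge\beta h_Z(\lambda)$. Then

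$$\tau\lambda^\top q-\Psi(\tau\lambda)\ge\beta\sum_i\ln(1+\tau|z_i|)\to\infty.$$

So $\Phi$ is infinite outside $\Omega$, and lower semicontinuity gives divergence at the boundary. Also $\Phi\ge-\Psi(0)=0$.

Since $H$ dominates each of its summands, $b_i^\top H^{-1}b_i\le(1+|z_i|)^2/\beta$. For $g=\theta b_i$ with $|\theta|\le1$, this gives $g^\top H^{-1}g\le(1+|\lambda^\top g|)^2/\beta$. Cauchy–Schwarz for $H^{-1}$ yields (2). □

**Upper bound in Theorem 1.** Let $(c,\alpha)$ attain Definition 2, and choose $\eta>0$ with $\eta Z\subseteq\mathcal B$. For $0<\tau<1$, the zonotope

$$(1-\tau)c+\big((1-\tau)\alpha+\tau\eta\big)Z$$

lies in $\mathcal B$ and has $0$ in its interior. Apply Theorem 3 to its barrier, using $\sum_j|I_j|^2\le WT$. Letting $\tau\to0$ gives $\rho_W\le11W/\alpha$. The bound $\rho_W\le1$ is trivial.

If $\mathcal B$ is symmetric, averaging $c+\alpha Z$ with its negative gives $\alpha Z\subseteq\mathcal B$. Take $c=0$ and $\beta=\alpha$ in (4). Then $\Phi(0)=0$, so there is no additive constant. □

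**Lower bound in Theorem 1.** Set $k=\lfloor W/2\rfloor\ge W/3$ and $\theta=\min\{1,\alpha/k\}$. Write $0=c+\alpha\sum_iu_ib_i$ with $|u_i|\le1$, and change signs of the $b_i$ so that $u_i\le0$. Increasing $u_i$ by one shows that $\alpha b_i\in\mathcal B$. Thus $[0,k\theta b_i]\subseteq\mathcal B$.

Suppose a controller guarantees $\varepsilon T+C$, with $C\ge0$. We may assume $0<\varepsilon\le1/8$. Put $J=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$ and $\delta=1/J$. Allow probes $(\theta b_i,v,k,0)$ whenever

$$\lambda^\top\theta b_i\in\{\delta,2\delta,\dots,1\},\qquad v^\top\theta b_i=\delta.$$

These produce legal accept/reject menus. The canonical comparator is feasible and $W$-repaying.

The learner's total displacement lies in $\mathcal B$, so Lemma 1 gives

$$\mathbb E[\Gamma-\varepsilon T-h_{\mathcal B}(\lambda_{\rm end})]\le C$$

for every finite process. Each probe contributes $k\delta/2-2k\varepsilon\ge k\delta/4$ to $\Gamma-\varepsilon T$. Lemma 2 therefore applies to the catalog $(\theta b_i)$ with $\beta=kJ/4$. Definition 2 gives $kJ\theta/4\le\alpha$, and hence

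$$\varepsilon\ge\frac{k\theta}{64\alpha}=\frac1{64}\min\Big\{1,\frac k\alpha\Big\}\ge\frac1{192}\min\Big\{1,\frac W\alpha\Big\}.\qquad\square$$

**Proof of Corollary 1.** Region (1) is symmetric, so $\alpha$ is the largest $\beta$ with $\beta Z\subseteq\mathcal B$. The maximum of $|\sum_{v\in S}q_v|$ over $Z$ is the number of demand pairs separated by $S$. Substitute this into (1). □

## D Lower Bound for Unrestricted Comparators

A *box system* has storage $\prod_{i=1}^K[-c_i,c_i]$ and finitely many request types. A type has a vector $g\in\mathbb Z^K$ and a positive reward per unit. A request gives a type and an amount $\theta$. Accepting $x\in[0,\theta]$ moves the state by $xg$. A tree network is a box system in edge coordinates.

Call a finite set $G\subset\mathbb Z^K$ *$\kappa$-hard* if, for every positive reward function on $G$, there are capacities and a finitely supported distribution of request sequences with these properties:

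1. All amounts are rational.
2. Each sequence has a feasible offline solution that starts and ends at $0$ and accepts only whole requests.
3. The expected reward $V_{\rm off}$ of these solutions exceeds $\kappa V_{\rm on}$. Here $V_{\rm on}$ is the supremum of expected reward over all online controllers and all starting states in the box.

Supersets of hard sets are hard.

**Lemma 4 (Many planar directions).** *If $g^1,\dots,g^N\in\mathbb Z^2$ form a catalog, then $\{\pm g^i\}$ is $\kappa$-hard for $0<\kappa<N/8$.*

*Proof.* Use the box $[-1,1]^2$ and requests with displacements $\pm b_i$, where $b_i=g^i/\|g^i\|_\infty$. Denote their full rewards by $r_i^\pm>0$. Allow probes $(b_i,v,1,r_i^-)$ when $\lambda^\top b_i=r_i^+$ and $v^\top b_i=r_i^++r_i^-$. Every surplus is zero, and the canonical comparator has property 2. Lemma 1 gives

$$V_{\rm off}=\mathbb E\Gamma,\qquad V_{\rm on}\le2\,\mathbb E\|\lambda_{\rm end}\|_1.$$

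Suppose every finite process satisfies $\mathbb E\Gamma\le2\kappa\,\mathbb E\|\lambda_{\rm end}\|_1$. Lemma 2, with $S_i=\{r_i^+\}$ and $\beta=1/2$, puts a translate of $Z/2$ inside $[-2\kappa,2\kappa]^2$. Adding the two coordinate widths gives $N\le\sum_i\|b_i\|_1\le8\kappa$, a contradiction. □

**Lemma 5 (Elimination preserves hardness).** *Let $G\subset\mathbb Z^K$ be finite and let $G'\subset\mathbb Z^{K-1}$ be $\kappa$-hard. Suppose every $g'\in G'$ has a representation*

$$(0,g')=pg+\bar p\bar g,\qquad g,\bar g\in G,\quad g_1\ne0,\quad p,\bar p\in\mathbb Z_{>0}.$$

*Then $G$ is $\kappa$-hard.*

*Proof.* Given rewards $r$ on $G$, fix the representations and set $r'(g')=p\,r(g)+\bar p\,r(\bar g)$. Take a hard instance for $r'$, with values $V'_{\rm off}>\kappa V'_{\rm on}$ and at most $L$ requests per sequence. Enlarge its box by a factor $1+\tau$, and add a first coordinate of capacity $\eta$.

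Replace each request $(g',\theta)$ by a block of $J$ consecutive pairs

$$(g,\ p\theta/J),\qquad(\bar g,\ \bar p\theta/J).$$

Offline, accept exactly the blocks of previously accepted requests. The new path stays within $O(1/J)$ of the old piecewise linear path, embedded with first coordinate zero. It is feasible for large $J$, returns to zero, and earns the same reward.

Now fix an online controller and starting state for the new system. Within a block, it accepts total amounts $px$ and $\bar p\bar x$, with $x,\bar x\in[0,\theta]$. Its first coordinate changes by $pg_1(x-\bar x)$, so $|x-\bar x|\le2\eta$. Its displacement and reward in the block thus differ by $O(\eta)$ from those of accepting $x$ units of $g'$. The implicit constant is independent of $J,\tau,\eta$ and the controller.

An old-system controller can simulate the block when $(g',\theta)$ arrives and then accept $x$. For $\eta$ small relative to $\tau/L$, its states lie in $1+2\tau$ times the old box. Dividing its starting state and acceptances by $1+2\tau$ makes it feasible. Consequently

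$$V_{\rm on}\le(1+2\tau)V'_{\rm on}+O(L\eta).$$

Choose $\tau$ small, then $\eta$ small, then $J$ large. The strict inequality in property 3 persists. □

**Proof of the lower bound in Theorem 2.** Take a star with center $o$ and $n-3$ leaves, and attach a path $o$–$u$–$w$. Orient edges toward $o$. Let $e_1,\dots,e_{n-3}$ be the coordinate vectors of the leaf edges, and put $e_0=0$. Let $f$ and $f'$ be those of $uo$ and $wu$. We eliminate coordinates in three stages, each step having the form required by Lemma 5.

*Removing the attached path.* The request vectors include $\pm(f+f'-e_j)$ and $\pm(e_i-f)$ for all $i,j\ge0$. Eliminating $f$ gives $\pm(f'+e_i-e_j)$. Eliminating $f'$ gives all vectors $e_i-e_j+e_{i'}-e_{j'}$. Define

$$C_s^K=\{g\in\mathbb Z^K:\ \|g_+\|_1\le s,\ \|g_-\|_1\le s\},$$

where $g_\pm$ are the positive and negative parts. We have obtained $C_2^{n-3}$.

*Filling a cube.* Any vector in $C_{2s-1}^{K-1}$ can be written as $v+v'$ with $(1,v),(-1,v')\in C_s^K$. To do so, assign at most $s-1$ units of its positive part to $v$ and at most $s$ to $v'$, and reverse these quotas for its negative part. One elimination therefore replaces $s$ by $2s-1$.

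After $j=\lceil\log_2n\rceil$ eliminations, $s=2^j+1>n$. The resulting set contains $\{-1,0,1\}^{n-3-j}$.

*Squaring the range.* Suppose we have all integer vectors in $[-M,M]^K$. The identity

$$M(1,v)+(-M,v')=(0,Mv+v')$$

produces all integer vectors in $[-M^2-M,M^2+M]^{K-1}$. Apply it $n-5-j\ge1$ times, starting from $M=1$. We reach dimension two with

$$M\ge2^{2^{\,n-6-j}}\ge2^{\,2^n/(128n)}.$$

The vectors $(1,p)$ with $|p|\le M$ give $2M+1$ nonparallel directions. By Lemmas 4 and 5, the tree's request vectors are $(M/4)$-hard. Take all rewards per unit equal to one.

Repeat the hard distribution independently $R$ times. The offline solutions concatenate because they return to zero. Conditional on any history, a controller earns at most $V_{\rm on}$ in expectation in the next repetition. Thus $\mathbb E[\mathrm{OPT}-(M/4)\mathrm{ALG}]$ grows at least linearly in $R$, excluding every additive constant.

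Finally, the finitely many rational amounts can be cut into equal, arbitrarily small pieces. The offline solution is unchanged. Any controller for the cut sequence can be simulated by a divisible controller for the original one. □

## E Upper Bound for Unrestricted Comparators

**Lemma 6 (Online elimination).** *Let $X\ge2$. Consider a $K$-dimensional box system starting at zero, with at most $X$ types and entries of absolute value at most $X/2$. For any capacities and positive rewards, it has a deterministic $X^{6(2^K-1)}$-competitive controller.*

*Proof.* For $K=0$, accept everything. For $K\ge1$, let $c_1$ be the smallest capacity and put

$$\epsilon=\frac1{4X^4},\qquad\mu=2\epsilon c_1.$$

**The inner system.** For each pair $\pi=(g,\bar g)$ of types with $g_1>0>\bar g_1$, define two *halves*

$$u_\pi=|\bar g_1|\,g,\qquad\bar u_\pi=g_1\,\bar g,$$

with correspondingly scaled rewards. Their sum has first coordinate zero. The inner system has coordinates $i\ge2$ and capacities $c_i/2$. Its types are the composites $u_\pi+\bar u_\pi$, with summed rewards, and the original types with $g_1=0$.

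There are at most $X^2/4$ pairs, and each half has entries at most $X^2/4$ in absolute value. The inner system therefore satisfies the hypothesis with parameter $X^2$. Run its inductively supplied controller.

**The outer controller.** Pass requests with $g_1=0$ to the inner controller and copy its decisions. For every other request, give a $1/X$ share to each pair containing its type, and reject anything left over. Each pair keeps a counter $v$ and a stock $w$, both initially zero. Measure its share as $s$ units of the relevant half.

- For a first half, set $v\leftarrow\min\{\mu,v+s\}$. Accept $\min\{s,\mu-w\}$ units and add them to $w$.
- For a second half, send the inner controller a composite request of amount $e=\min\{s,v\}$, and subtract $e$ from $v$. If it accepts $x$, accept $x$ units of the second half and subtract $x$ from $w$.

These rules preserve $0\le v\le w\le\mu$. The real state is the inner state plus $\sum_\pi w_\pi u_\pi$. This sum is at most $c_1/32$ in absolute value in each coordinate, so the real state is feasible. The real reward is at least the inner reward.

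It remains to construct an inner offline solution worth $\epsilon\,\mathrm{OPT}-O(1)$. Constants here may depend on the system but not on the sequence.

**Pairing the optimum.** Assign mass $|g_1|x$ to an amount $x$ of type $g$ accepted by the optimum. List the mass with $g_1>0$ in order of acceptance, do the same for $g_1<0$, and match equal positions in the two lists. After any round, the accepted mass without an already accepted partner lies on one side and totals at most $c_1$.

Let $P_\pi$ and $\bar P_\pi$ count the units of the two halves accepted so far that this matching assigns to $\pi$. Put $F_\pi=\min\{P_\pi,\bar P_\pi\}$. A unit of either half has the same mass, which is at least one. Hence

$$|P_\pi-\bar P_\pi|\le c_1.$$

The optimum's acceptances consist of requests with $g_1=0$, the $F_\pi$ completed composites, and a remainder of total amount at most $c_1$. The remainder has reward $O(1)$ and displacement at most $c_1X/2$ per coordinate.

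**Tracking one pair.** Suppress $\pi$, and put $y=\epsilon(P-\bar P+c_1)\in[0,\mu]$. Since $\epsilon\le1/X$, each increment of $\epsilon P$ or $\epsilon\bar P$ is at most the corresponding share $s$.

The inner offline solution tracks $\epsilon\bar P$ using a backlog $Q$, initially zero. Suppose $\epsilon\bar P$ increases by $o\ge0$ and the composite request has amount $e$. It accepts $\min\{e,Q+o\}$, leaving $Q'=(Q+o-e)_+$. We claim that

$$Q+(y-v)_+\le\mu. \tag{10}$$

This holds initially. At a first half, $y'\le\min\{\mu,y+s\}$ and $v'=\min\{\mu,v+s\}$, so (10) is preserved. At a second half, $y'=y-o$ and $v'=v-e$, and

$$(y'-v')_+\le(y-v)_++e-o. \tag{11}$$

For $e\ge o$, this is immediate. For $e<o\le s$, we have $e=v$ and $y\ge o>v$, so equality holds. If $Q'>0$, then (11) preserves (10). If $Q'=0$, use $y'\le\mu$.

Thus $0\le Q\le\mu$. Since $0\le\epsilon(\bar P-F)\le\mu$, the accepted composite amount differs from $\epsilon F$ by at most $\mu$.

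**Feasibility and value.** On requests with $g_1=0$, let the inner offline solution accept $\epsilon$ times the optimum's amount. After each real round, its coordinate $i$ has absolute value at most

$$\epsilon c_i+\frac{\epsilon c_1X}2+\frac{X^2}4\cdot\mu\cdot\frac{X^2}2\le\frac{c_i}4+\frac{c_1}{16}.$$

A real round may emit several composite requests, but each has amount at most $\mu$. Intermediate states add at most $c_1/16$ to this bound. The solution therefore respects the capacities $c_i/2$, and its reward is at least $\epsilon\,\mathrm{OPT}-O(1)$.

By induction, the outer ratio is at most

$$4X^4\,(X^2)^{6(2^{K-1}-1)}\le X^{6(2^K-1)}.\qquad\square$$

**Proof of the upper bound in Theorem 2.** Route on a maximum-capacity spanning tree. Every edge crossing the fundamental cut of a tree edge $e$ has capacity at most $c_e$, so that cut has capacity at most $n^2c_e$. By (1), any offline solution scaled by $1/n^2$ is feasible on the tree. Lemma 6, with $K=n-1$ and $X=n^2$, gives ratio $n^{6\cdot2^n-10}$.

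For indivisible requests, simulate this controller with all its acceptances halved. Accept a request whenever the real total for its ordered pair is below the updated simulated total. The real total then exceeds the simulated one by an amount between zero and the maximum request size. Summed over ordered pairs, this adds at most $\min_ec_e/2$ to any edge. The rule is feasible, and its ratio is at most $2n^{6\cdot2^n-10}\le n^{6\cdot2^n}$. □

## F Consumable-Inventory Frontier Proof

**Upper bound in Theorem 4.** Use depletion $Q=B\mathbf 1-q$ as the state. Divide each round into a choice of displacement $\operatorname{diag}(\nu_t)x$ and a forced, zero-reward displacement $-a_t$. Overflow then resets $Q$ to $Q_+$. All displacements lie in $[0,1]^m\cup[-1,0]^m$.

Put $\beta=B/(1+\ln m)$. Let $p(u)=0$ for $u\le0$, and continue it by

$$p'(u)=\frac{(1/m+p(u))(1+p(u))}{\beta}.$$

The solution diverges at $B'=\beta m\ln m/(m-1)\le B$. Its integral also diverges there, because $\int_0^\infty p\,dp/((1/m+p)(1+p))=\infty$. Define

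$$\Phi(Q)=\sum_e\int_0^{Q_e}p(u)\,du\qquad\text{on }\Omega=(-\infty,B')^m.$$

Write $\lambda=\nabla\Phi\succeq0$. Each displacement has entries of one sign, so along direction $h$,

$$|z_g'|\le\frac1\beta\sum_e|g_eh_e|\Big(\frac1m+2\lambda_e+\lambda_e^2\Big)\le\frac{(1+|\lambda^\top g|)(1+|\lambda^\top h|)}\beta.$$

Thus $\Phi$ is $\beta$-stable. Routes of finite score are feasible. Fallback and replenishment do not increase $\Phi$, and overflow changes neither $\Phi$ nor its gradient. Nonnegative prices give the comparator condition of Theorem 3. With $2T$ steps, intervals of length at most $2W$, and $\Phi(0)=0$, that theorem gives $44WT/\beta$. □

**Lower bound in Theorem 4.** Let $m=2^H$, $k=\lfloor W/2\rfloor$, $J=\lceil8B/(Hk)\rceil$, and $\delta=1/(2J)$. Use unit consumption. An *epoch* starts with the uniform probability vector on the path's edges as its price.

Suppose the price is uniform on a subpath with halves $E_0,E_1$. Repeatedly run the probe $(b,v,k,0)$ with

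$$b=\mathbf 1_{E_0},\qquad v=\frac{\delta}{|E_0|}(\mathbf 1_{E_0}-\mathbf 1_{E_1}).$$

Implement $b$ as a request for route $E_0$, and $-b$ as unit replenishment of its edges. Making the latter compulsory does not affect Lemma 1. The canonical comparator is $W$-repaying, and it is feasible because $k\le B$.

The price of $E_0$ is a symmetric walk from $1/2$ with step $\delta$. It reaches $\{0,1\}$ after $J^2$ probes in expectation. At that point, continue on the half carrying all the price. End the epoch after $H$ levels. Its expected length is $2kHJ^2$, and $\mathbb E\Gamma=HJk/4\ge2B$.

From any starting inventory, consumption minus offered replenishment during the epoch is at most $B$ on every edge. The final price is a probability vector, so $\lambda_{\rm end}^\top\Delta\le B$. Lemma 1 gives expected regret at least $HJk/8$ per epoch. Independent repetition removes the additive constant and yields

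$$\rho_W\ge\frac1{16J}\ge\frac1{32}\min\Big\{1,\frac{Hk}{8B}\Big\}\ge\frac1{768}\min\Big\{1,\frac{W\log_2m}{B}\Big\}.\qquad\square$$
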